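# Complexity of All-pair Divergence-sum Clustering on One-dimensional Feature Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how hard it is to minimize the all-pair sum of divergences when the distributions have a single parameter.

Inaba and Imai posed two $k$-clustering problems for $n$ distributions of an exponential family, and approached both by enumerating Voronoi partitions. In dimension one their first problem, which measures divergence from centroids, is polynomially solvable for arbitrary $k$. We show that their second problem, the all-pair one, is NP-hard in dimension one for every efficiently computable family other than the normal family with fixed variance. Under the Exponential Time Hypothesis it needs $n^{\Omega(k)}$ time. For every one-dimensional family, we prove that optimal clusterings are nested. This gives a matching $n^{O(k)}$ algorithm, and a fully polynomial-time approximation scheme for arbitrary $k$.

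## 1 Introduction

Information geometry [1] treats an exponential family as a manifold with two dual coordinate systems and a distance-like function, the divergence. Inaba and Imai [9] call it a *feature manifold*, and consider two criteria for dividing $n$ of its points into $k$ clusters. *Divergence-sum clustering* adds up the divergences between the points and the centroids of their clusters. *All-pair divergence-sum clustering* adds up the divergences between all pairs in the same cluster. Their approach is to enumerate candidate partitions, of which there are $n^{O(k)}$ in fixed dimension.

Many common families, such as the Poisson, Bernoulli and exponential distributions, are one-dimensional. There the first criterion needs no enumeration: optimal clusters are intervals, and dynamic programming finds them in polynomial time, whatever the family [7, 15].

The second criterion has been studied mainly for metrics and for the squared Euclidean distance, under the name of min-sum clustering. In the squared Euclidean case, optimal clusterings are weighted Voronoi partitions [10] and are nested [2]. The problem is APX-hard in unbounded dimension [11], and the approximation schemes of [5, 11] take time exponential in $k$. For doubling metrics there is a quasi-polynomial scheme [14]. Lower bounds of the form $n^{\Omega(k)}$ are known for $k$-means in dimensions four and three [3, 4]. We know of no earlier hardness result for the all-pair problem on a one-dimensional feature manifold.

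In this paper we ask whether enumeration can also be avoided for the second criterion in dimension one. For exact solutions the answer is negative for every efficiently computable non-normal family, assuming the Exponential Time Hypothesis (ETH). The points are unweighted and the family is fixed in advance. The cause is a positive square in the cost of a cluster, which appears as soon as the third derivative of the potential function is nonzero. For approximate solutions the answer is positive for every family.

Section 2 introduces a coordinate that exhibits this square. Section 3 shows that the weighted Voronoi description of optimal clusterings stated in [9] fails for every non-normal family (Theorem 1), but that nestedness always holds (Theorem 2). Section 4 derives the approximation scheme (Theorem 3). Section 5 proves the lower bound, which is the main result (Theorems 4 and 5).

## 2 Properties of one-dimensional exponential family

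### 2.1 Divergence

Consider densities $\exp[F_0(\omega)+\theta F(\omega)-\psi(\theta)]$, where $\theta$ ranges over an open interval and $F$ is not almost surely constant. The potential $\psi$ is real-analytic and $\psi''>0$. Hence the dual coordinate $\eta=\psi'(\theta)$ is strictly increasing in $\theta$, and the two coordinates order the manifold $\mathcal M$ in the same way. With $\varphi$ the Legendre transform of $\psi$, the divergence is

$$D(p\|p')=\psi(p)+\varphi(p')-\theta(p)\eta(p').$$

Adding the two directions gives

$$K(p,p'):=D(p\|p')+D(p'\|p)=(\theta(p)-\theta(p'))(\eta(p)-\eta(p')).$$

**Definition 1** *The family is* normal *if $\psi$ is quadratic, that is, if $F$ is normally distributed with fixed variance. It is* computable *if, for rational $\theta$ in some open interval, $\eta(\theta)$ can be approximated within $2^{-t}$ in time polynomial in $t$ and the length of $\theta$.*

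The Poisson ($\eta=e^\theta$), Bernoulli ($\eta=1/(1+e^{-\theta})$) and exponential ($\eta=-1/\theta$) families are computable and not normal.

### 2.2 Rotated coordinate

We rotate the graph of $\eta(\theta)$, as in Minty's parametrization of monotone maps [13].

**Lemma 1** *For a computable non-normal family, some interval of $\mathcal M$ has a coordinate $x$, ranging over a neighborhood of $0$, in which*

$$K(x,x')=(x-x')^2-(w(x)-w(x'))^2 .$$

*Here $w$ is smooth, $w(0)=w'(0)=0$ and $w''(0)\ne0$. The functions $\theta(x)$, $w(x)$ and the number $w''(0)$ can be approximated in polynomial time.*

**Proof:** By analyticity, the interval of Definition 1 contains a rational $\theta_0$ with $\psi'''(\theta_0)\neq0$. Let $\eta_0=\psi'(\theta_0)$ and $\sigma=\psi''(\theta_0)^{1/2}$, and put

$$x=\frac{(\eta-\eta_0)/\sigma+\sigma(\theta-\theta_0)}2,\qquad w=\frac{(\eta-\eta_0)/\sigma-\sigma(\theta-\theta_0)}2 .$$

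The formula for $K$ follows by expansion. We have $dx/d\theta\ge\sigma/2$, and differentiation gives $w'(0)=0$ and $w''(0)=\psi'''(\theta_0)/(2\sigma^3)$. The derivatives of $\psi$ at $\theta_0$ are approximated by difference quotients of $\eta$, and $\theta(x)$ by bisection. □

## 3 Clustering by all-pair divergence

For a finite set $P\subset\mathcal M$, write

$$\operatorname{cost}(P)=\sum_{p,p'\in P}D(p\|p')=\sum_{\{p,p'\}\subset P}K(p,p'),\qquad g_P(y)=\sum_{p\in P}K(y,p).$$

Moving a point $y$ from a cluster $P$ to a cluster $Q$ changes the total cost by $g_Q(y)-g_P(y)$.

**Problem 1 (All-pair divergence-sum clustering [9])** *Given a set $S$ of $n$ points of $\mathcal M$ and $k\le n$, partition $S$ into nonempty sets $S_1,\dots,S_k$ minimizing $\sum_j\operatorname{cost}(S_j)$.*

Splitting a cluster never increases the cost, so allowing at most $k$ clusters gives the same optimal value.

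### 3.1 Weighted Voronoi partitions

Let $\bar p_j$ be the centroid of $S_j$ in the $\eta$-coordinate. Theorem 4 of [9] states, without proof, that an optimal clustering is the Voronoi partition with generators $\bar p_j$, multiplicative weights $|S_j|$ and additive weights $\sum_{p\in S_j}D(\bar p_j\|p)$. For the normal family this is the result of [10]. It does not extend further.

**Theorem 1** *For every non-normal family, there are three points whose unique optimal 2-clustering is not this weighted Voronoi partition. This holds whether the diagram uses $D(y\|\bar p_j)$ or $D(\bar p_j\|y)$.*

**Proof:** Affine changes of $\eta$, and addition of affine functions to $\varphi$, preserve divergences and centroids. So we may assume $\varphi(\eta)=\eta^2/2+c\eta^3+O(\eta^4)$ with $c\ne0$, and we name points by $\eta$. Then $K(0,s)=s^2+3cs^3+O(s^4)$.

For small $t\neq0$, choose $s=-t+O(t^2)$ with $K(0,s)=K(0,t)$, and call this value $2J$. The clustering $\{s,0\},\{t\}$ is optimal. Up to $O(t^4)$, the weighted divergences of the point $0$ are as follows.

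| Diagram uses | to $\{s,0\}$ | to $\{t\}$ | difference |
|---|---|---|---|
| $D(y\Vert\bar p_j)$ | $J-cs^3/2$ | $J-ct^3/2$ | $ct^3$ |
| $D(\bar p_j\Vert y)$ | $J-cs^3/4$ | $J+ct^3/2$ | $-ct^3/4$ |

Choose the sign of $t$ to make the difference positive. Then $0$ lies strictly inside the region of the other cluster. Moving $s$ slightly toward $0$ preserves this and makes the optimum unique. □

### 3.2 Nested partitions

**Definition 2** *A clustering is* nested *if there are no points $p_1<p_2<p_3<p_4$ with $p_1,p_3$ in one cluster and $p_2,p_4$ in another.*

The next theorem extends the known Euclidean property [2, 10]. Its proof uses only that $\theta$ and $\eta$ increase together.

**Theorem 2** *Let $P,Q$ be distinct clusters of an optimal clustering, with $|P|\ge|Q|$. Then no point of $Q$ lies between two points of $P$. In particular, every optimal clustering is nested.*

**Proof:** Put $g=g_P-g_Q$. Then $g\le0$ on $P$: this follows from optimality if $|P|\geq2$, and is trivial otherwise. Likewise $g\ge0$ on $Q$. Exchanging $p\in P$ and $y\in Q$ changes the cost by $g(y)-g(p)-2K(p,y)$. Hence

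$$g(y)>g(p)\qquad(p\in P,\ y\in Q).\tag{1}$$

Let $\mu,\alpha,\beta,\gamma$ be the sums of $1,\theta,\eta,\theta\eta$ over $P$ minus the corresponding sums over $Q$. Then $\mu\geq 0$ and $g=\mu\theta\eta-\beta\theta-\alpha\eta+\gamma$. By the signs of $g$ and (1),

$$2(\alpha\beta-\mu\gamma)=\sum_{Q}g-\sum_Pg>0 .$$

If $\mu=0$, then $\alpha\beta>0$. So $g$ is strictly monotone, and (1) gives the claim.

If $\mu>0$, write

$$\mu g=(\mu\theta-\alpha)(\mu\eta-\beta)-(\alpha\beta-\mu\gamma).$$

At $y\in Q$ we have $g(y)\geq0$, so the product of the two increasing factors is positive. If both are positive, then $g>g(y)$ everywhere to the right of $y$. If both are negative, then $g>g(y)$ everywhere to its left. By (1), that side contains no point of $P$. □

There are $\frac1n\binom nk\binom n{k-1}=O(n^{2k-2})$ nested $k$-clusterings [12]. They can be generated by the decomposition in the next section, so Problem 1 is solved with $n^{O(k)}$ arithmetic operations on the coordinates.

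## 4 Approximation scheme

In this section the input consists of rationals $\theta_1<\dots<\theta_n$ and $\eta_1<\dots<\eta_n$, of total length $\ell$. For irrational coordinates it suffices to know the consecutive differences up to a factor $1\pm\varepsilon$, since this determines every cost up to a factor $(1\pm\varepsilon)^2$.

We identify points with their indices. Call a nested clustering of an interval $[a,b]$ *closed* if $a$ and $b$ lie in the same cluster $P$. Nested clusterings decompose as follows.

1. A nested clustering of $[a,c]$ is a closed clustering of some $[a,b]$, followed by a nested clustering of $[b+1,c]$. Here $b$ is the last point in the cluster of $a$.
2. A closed clustering of $[a,b']$ with $b'>a$ consists of a closed clustering of some $[a,b]$, a nested clustering of $[b+1,b'-1]$, and the point $b'$ added to $P$. Here $b$ is the point of $P$ preceding $b'$.

Empty intervals are allowed, with no clusters and cost zero. Conversely, every such combination is nested. We apply the standard technique of trimming the states of a dynamic program (see [17]).

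**Theorem 3** *For every one-dimensional family, every $k$ and every $0<\varepsilon\le1$, a $k$-clustering of cost at most $1+\varepsilon$ times the optimum can be found in time polynomial in $\ell$ and $1/\varepsilon$. The polynomial does not depend on $k$ or on the family.*

**Proof:** The *type* of a closed clustering is $(a,b,j,N)$, where $j$ is the number of clusters and $N=|P|$. Its *signature* is $(X,Y,Z,W)$, where $W$ is its total cost and

$$X=\sum_{p\in P}(\theta_b-\theta_p),\qquad Y=\sum_{p\in P}(\eta_b-\eta_p),\qquad Z=g_P(b).$$

A single point has signature zero. In rule 2, let $s=\theta_{b'}-\theta_b$ and $t=\eta_{b'}-\eta_b$, and let $W_0$ be the cost of the clustering of $[b+1,b'-1]$. The new signature is

$$X'=X+Ns,\quad Y'=Y+Nt,\quad Z'=Z+tX+sY+Nst,\quad W'=W+W_0+Z'.$$

All coefficients here are nonnegative.

Let $\delta=\varepsilon/(2n)$. Call two signatures equivalent if, in each entry, both are zero or both lie in the same interval $[(1+\delta)^i,(1+\delta)^{i+1})$. Nonzero entries lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$, so there are $O((\ell/\delta)^4)$ classes.

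Process the intervals by increasing length. For each interval, first apply rule 2 to stored clusterings, and store one result for each type and class. Then apply rule 1, and store the cheapest result for each number of clusters. This takes polynomial time.

On an interval of $h$ points, the following hold by induction on $h$.

- For each closed clustering, a stored one of the same type has a signature at most $(1+\delta)^h$ times as large in every entry.
- For each nested clustering, a stored one with as many clusters costs at most $(1+\delta)^h$ times as much.

Indeed, rule 2 combines shorter intervals with nonnegative coefficients, so it preserves the factor $(1+\delta)^{h-1}$. Choosing a representative loses one more factor $1+\delta$. Rule 1 only adds costs. Since $(1+\delta)^n\le1+\varepsilon$, Theorem 2 completes the proof. □

## 5 Lower bound for non-normal families

Fix a computable non-normal family. We reduce from the following problem.

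**Problem 2 (List sum)** *Given $m,B,A\geq1$ and integers $a_{j,b}\in[-A,A]$ for $1\le j\le m$ and $0\le b\le B$, decide whether $\sum_ja_{j,b_j}=0$ for some $b_1,\dots,b_m$.*

Each list is represented by a gadget of five clusters with $B+1$ equally good states. In each state the gadget releases some points to one outer cluster, which is shared by all gadgets. The number of released points and the sum of their $x$-coordinates are the same in every state, while the sum of their $w$-values encodes $a_{j,b}$. The cost of the outer cluster then contains the square of $\sum_ja_{j,b_j}$.

### 5.1 A gadget with $B+1$ states

A gadget has four *borders* $t=1,\dots,4$, each with *sites* $i=1,\dots,B$. The sites have *offsets*

$$\xi_{1,i}=\frac i2-\frac38,\qquad \xi_{2,i}=\xi_{3,i}=i-\frac{B+1}2,\qquad \xi_{4,i}=\frac{i-B}2-\frac18 .$$

Put $\rho=B/2-1/8$. An *assignment* sends each site *left*, *right* or *out*. Let $l_t,r_t,o_t$ be the respective numbers of sites at border $t$. The *energy* of the assignment is

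$$E=\sum_{\text{left}}\xi_{t,i}-\sum_{\text{right}}\xi_{t,i}+\rho\sum_{t=1}^4o_t+\sum_{t=1}^3r_tl_{t+1}.$$

For $0\le b\le B$, *state* $b$ is the assignment that sends the first $b$ sites of every border left and the others right.

**Lemma 2** *The $B+1$ states have energy $0$. Every other assignment has energy at least $1/8$.*

**Proof:** Energies are multiples of $1/8$. The offsets at each border are strictly increasing. So for given $l_t,o_t,r_t$, the unique best assignment sends the first $l_t$ sites left, the next $o_t$ out, and the rest right. It suffices to treat these assignments.

Put $h_t=l_t+o_t=B-r_t$ and $\Xi_t(l)=\sum_{i\le l}\xi_{t,i}$. Then

$$\Xi_1(l)=\frac{l^2}4-\frac l8,\qquad \Xi_2(l)=\Xi_3(l)=\frac{l^2-Bl}2,\qquad \Xi_4(l)=\frac{l^2}4+\frac l8-\frac{Bl}2 .$$

Since $\sum_t\Xi_t(B)=0$,

$$E=\sum_{t=1}^4\bigl[\Xi_t(l_t)+\Xi_t(h_t)+\rho o_t\bigr]+\sum_{t=1}^3(B-h_t)l_{t+1}.$$

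The bracket equals

$$\begin{aligned}
&h_1^2/2-h_1/4+o_1(2B-l_1-h_1)/4 &&(t=1),\\
&(l_t^2+h_t^2)/2-Bl_t-o_t/8 &&(t=2,3),\\
&l_4^2/2+l_4/4-Bl_4+o_4(l_4+h_4)/4 &&(t=4).
\end{aligned}$$

Let $d_t=l_{t+1}-h_t$. Using $l_4-h_1=d_1+d_2+d_3+o_2+o_3$, we obtain

$$E=\sum_{t=1}^3\Bigl(\frac{d_t^2}2+\frac{d_t}4\Bigr)+\frac{o_2+o_3}8+\frac{o_1(2B-l_1-h_1)+o_4(l_4+h_4)}4 .$$

As the $d_t$ are integers, every term is nonnegative. All terms vanish exactly when all $d_t$ and $o_t$ are zero, that is, in the states. □

### 5.2 The point set

Let $C$ be a sufficiently large integer depending only on the family. Constants in $O(\cdot)$ do not depend on $C$ in Sections 5.2–5.4. Put

$$q=(CmB)^4,\qquad M=q^4,\qquad\lambda=M^{-2},\qquad \kappa=\lambda w''(0)\neq0,\qquad k=5m+1 .$$

We magnify the coordinate of Lemma 1. Points are named by $u=x/\lambda$, we put $v(u)=w(\lambda u)/\lambda$, and all costs are divided by $\lambda^2$. Thus $K(u,u')=(u-u')^2-(v(u)-v(u'))^2$, and

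$$\operatorname{cost}(P)=|P|\sum_{u\in P}\bigl(u^2-v(u)^2\bigr)-\Bigl(\sum_{u\in P}u\Bigr)^2+\Bigl(\sum_{u\in P}v(u)\Bigr)^2 .\tag{2}$$

All our points lie in $[-M,M]$, where $v'=O(1/M)$ and $v''=\kappa(1+O(1/M))$. Consequently

$$K(u,u')=(u-u')^2(1+O(M^{-2})),\qquad \frac{\partial K}{\partial u}=2(u-u')(1+O(M^{-2})).\tag{3}$$

We first construct a multiset, and separate coincident points in Section 5.5. Gadget $j$ has center $c_j=5j-2$, and its border $t$ is at $c_j+t-5/2$. A point *with offset $\xi$* at this border has position $c_j+t-5/2+\xi/q$. There are four kinds of points.

- **Anchors.** Each of the positions $1,\dots,5m$ carries $qM$ points.
- **Far point.** There is one point at $z=-\lfloor\sqrt{M(q/4+\rho)}\rfloor$.
- **Sites.** Site $(t,i)$ of gadget $j$ consists of $M$ points at border $t$ with offset $\xi_{t,i}$. For $t=1$ the offset is changed by a parameter $e_{j,i}$, where $|e_{j,i}|\le r:=1/(CmB)$.
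- **Probes.** For $0\le b\le B$, let $s_b=b-B/2$ and $n_b^{\pm}=q\mp2s_b$. The multiset $Y_{j,b}$ has $n_b^-$ points at border 2 of gadget $j$ with offset $s_b-\tau_{j,b}q/n_b^-$, and $n_b^+$ points at border 3 with offset $s_b+\tau_{j,b}q/n_b^+$. Here $\tau_{j,b}$ is a parameter with $|\tau_{j,b}|\le1/20$.

The offsets in $Y_{j,b}$ are within $1/16$ of $s_b$. Its two positions are $c_j\pm L/n_b^\pm$, where $L=(q^2-4s_b^2)/(2q)+\tau_{j,b}$. Therefore

$$|Y_{j,b}|=2q,\qquad\sum_{y\in Y_{j,b}}(y-c_j)=0,\qquad\sum_{y\in Y_{j,b}}(y-c_j)^2=\frac q2+2\tau_{j,b}+O(B^2/q).\tag{4}$$

Let $y$ be a site point or a probe with offset $\xi$, so that $|\xi|\le B$. By (3), the anchors and the far point contribute the following amounts to $g_P(y)$ when they belong to $P$:

$$\begin{aligned}
\text{the anchor just left of } y:&\quad M\,(q/4+\xi+O(B^2/q)),\\
\text{the anchor just right of } y:&\quad M\,(q/4-\xi+O(B^2/q)),\\
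\text{the far point}:&\quad M\,(q/4+\rho+O(m/q)),\\
\text{any other anchor}:&\quad\text{at least } 2qM .
\end{aligned}\tag{5}$$

For two site points or probes in one gadget,

$$K=O(B/q)\ \text{ at the same border},\qquad K=1+O(B/q)\ \text{ at consecutive borders}.\tag{6}$$

In total there are $O(mBM)$ site points and $O(mBq)$ probes, and any two of them have $K=O(m^2)$.

### 5.3 Optimal clusterings

We say that a site or probe goes *left* or *right* if it joins the adjacent anchor on that side, and *out* if it joins $z$.

**Definition 3 (Standard clustering)** *In the standard clustering for $(b_1,\dots,b_m)$, the anchors and $z$ lie in $k$ different clusters. The sites of gadget $j$ are in state $b_j$. The probes of $Y_{j,b}$ go left if $b<b_j$, out if $b=b_j$, and right if $b>b_j$.*

**Lemma 3** *For all parameter values in the stated ranges, some standard clustering is optimal.*

**Proof:** We begin with an estimate. Suppose the anchors and $z$ lie in different clusters and every site goes left, right or out. Let $E_j$ be the energy of the assignment in gadget $j$. Omit all pairs that involve a probe, and all pairs of site points that both go out. By (5) and (6), the remaining pairs cost

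$$M^2\Bigl(mBq+\sum_jE_j+O(1/C)\Bigr).\tag{7}$$

Indeed, in units of $M^2$, each of the $4mB$ sites gives an error $O(r+(B^2+m)/q)$, and each of the $O(mB^2)$ relevant pairs of sites gives an error $O(B/q)$.

In a standard clustering no site goes out. Each probe costs $O(qM)$, so all probes together cost $O(mBq^2M)=O(M^2/C)$. By Lemma 2, every standard clustering therefore costs

$$M^2\bigl(mBq+O(1/C)\bigr).\tag{8}$$

Now take an optimal clustering with at most $k$ clusters. We may assume that coincident points are together: they do not interact with one another, so they can all be moved to the cluster that is cheapest for one of them. By optimality, each point $y$ lies in a cluster $P$ minimizing $g_P(y)$.

*Anchors.* A cluster containing two anchors, or an anchor and $z$, costs at least $q^2M^2/5$. This exceeds (8). So each of the $k$ clusters contains exactly one of these $k$ objects.

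*Sites.* For a site point or probe $y$, the cluster $P$ of its left anchor has $g_P(y)\le M(q/4+O(m^3B))<2qM$. By (5), $y$ goes left, right or out. The pairs omitted from (7) have nonnegative cost, so comparison with (8) gives $\sum_jE_j=O(1/C)$. For large $C$, Lemma 2 shows that each gadget $j$ is in some state $b_j$.

*Probes.* Consider a probe of gadget $j$ with offset $\xi$, at border $t\in\{2,3\}$. Its left cluster contains $B-b_j$ sites of border $t-1$. Its right cluster contains $b_j$ sites of border $t+1$. The cluster of $z$ contains no site. By (5) and (6), the values of $g_P/M-q/4-B/2$ at the probe are, up to $O(1/C)$,

$$\xi-s_{b_j}\ \ \text{(left)},\qquad-(\xi-s_{b_j})\ \ \text{(right)},\qquad-1/8\ \ \text{(out)}.$$

For a probe of $Y_{j,b}$, the number $\xi-s_{b_j}$ is within $1/16$ of the integer $b-b_j$. So its unique cheapest cluster is the one in Definition 3. □

### 5.4 Choice of the parameters

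Put $\Gamma=(\kappa/(40A))^2$.

**Lemma 4** *There are parameters $\tau_{j,b}$ and $e_{j,i}$ in the stated ranges, and a number $T_0$, such that every standard clustering costs exactly*

$$T_0+\Gamma\Bigl(\sum_ja_{j,b_j}\Bigr)^2 .$$

*They can be approximated within $2^{-t}$ in time polynomial in $m$, $B$, $\log A$ and $t$.*

**Proof:** We first place the probes. Let $V_j=2q\,v(c_j)+\kappa q/4$ and

$$\Delta_{j,b}=\sum_{y\in Y_{j,b}}v(y)-V_j .$$

Expand $v$ at $c_j$ and use (4). The linear term vanishes, and

$$\Delta_{j,b}/\kappa=\tau_{j,b}+O(B^2/q).$$

Since $|a_{j,b}|/(40A)\le1/40$, some $\tau_{j,b}\in[-1/20,1/20]$ gives

$$\Delta_{j,b}=\kappa\,a_{j,b}/(40A).\tag{9}$$

If $y^-<y^+$ are the two positions in $Y_{j,b}$, the derivative of $\Delta_{j,b}/\kappa$ in $\tau_{j,b}$ is $(v'(y^+)-v'(y^-))/\kappa\in[1/2,2]$. Thus bisection approximates $\tau_{j,b}$ in polynomial time.

Next we evaluate the cluster of $z$. By (4), its size $N=2qm+1$ and its sum of positions do not depend on the states. Its sum of $v$-values is $V+\sum_j\Delta_{j,b_j}$, where $V=v(z)+\sum_jV_j$. Let $I_j(b)$ be the cost of the five anchor clusters of gadget $j$ in state $b$, probes included. By (2), the total cost is

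$$\text{const}+\sum_jG_j(b_j)+\Bigl(\sum_j\Delta_{j,b_j}\Bigr)^2,\tag{10}$$

where

$$G_j(b)=I_j(b)+N\sum_{y\in Y_{j,b}}\bigl(y^2-v(y)^2\bigr)+2V\Delta_{j,b}.$$

It remains to make $G_j(b)$ independent of $b$. Fix $j$, write $e=(e_{j,1},\dots,e_{j,B})$, and define

$$H_b(e)=\frac{G_j(b)-G_j(b-1)}{2M^2}\qquad(b=1,\dots,B).$$

The last two terms of $G_j(b)$ do not depend on $e$, and are $O(m^3q^2)=O(M)$. At $e=0$, equations (5), (6) and Lemma 2 give $I_j(b)=M^2(Bq+O(B^3/q))$. Hence

$$\|H(0)\|_\infty=O(B^3/q)\le r/4 .$$

The parameter $e_{j,i}$ moves $M$ points at speed $1/q$. By (3), their anchor contributes $M^2(\pm1+O(B/q))$ to $\partial I_j(b)/\partial e_{j,i}$, with the plus sign exactly when $i\le b$. The other $O(BM)$ points of their cluster are at distance $O(1)$ and contribute $O(M^2B/q)$. The sign differs between states $b-1$ and $b$ only for $i=b$. So throughout the cube $\|e\|_\infty\le r$, the Jacobian matrix of $H$ differs from the identity by $O(B/q)$ in each entry.

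It follows that $e\mapsto e-H(e)$ has Lipschitz constant $O(B^2/q)\le1/2$ in the maximum norm. It maps the cube into the cube of radius $3r/4$. Its fixed point satisfies $H=0$, and (9) and (10) give the required formula.

The fixed-point iteration halves the error at each step. If each step is computed within $\zeta\le r/4$, the iterates stay in the cube and the accumulated rounding error is at most $2\zeta$. Errors in $\tau_{j,b}$ affect $H$ by at most a polynomial factor. This gives the running time. Finally, $T_0$ is obtained by evaluating one standard clustering. □

### 5.5 Complexity

From now on, points are given by rational $\theta$-coordinates, and $\ell$ denotes the length of the input.

**Theorem 4** *Fix a computable non-normal family. From an instance of Problem 2, one can compute in time polynomial in $m$, $B$ and $\log A$ a set of $n=O((mB)^{21})$ distinct points and rationals $T>0$ and $\varepsilon\ge(nA)^{-O(1)}$ with the following property. For $k=5m+1$, the optimal cost is at most $T$ if the instance has a solution, and at least $(1+\varepsilon)T$ otherwise.*

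**Proof:** The multiset has $n=\Theta(mqM)$ points. By Lemmas 3 and 4, its optimal cost is $T_0$ if the instance has a solution, and at least $T_0+\Gamma$ otherwise. We have $\Gamma\ge(nA)^{-O(1)}$, and $1\le T_0\le n^{O(1)}$ by (8).

The cost of any clustering is a Lipschitz function of the $\theta$-coordinates, with constant $n^{O(1)}$. By Lemmas 1 and 4, we can therefore replace these coordinates by distinct rationals of $O(\log(nA))$ bits while changing every cost by at most $\Gamma/10$.

Choose a rational $T$ between $T_0+\Gamma/10$ and $T_0+3\Gamma/10$, and a rational $\varepsilon$ between $\Gamma/(4T)$ and $\Gamma/(2T)$. These separate the two cases. Multiplying $T$ by $\lambda^2$ returns to the original scale. □

We use the NP-hard problem Partition, which asks whether $\nu$ given integers have a signed sum equal to zero. Under ETH there is $\delta_0>0$ such that Partition on $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta_0\nu})$. This follows from the sparsification lemma [8] and the textbook reduction from 3-SAT.

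**Theorem 5** *For every computable non-normal one-dimensional family, the following hold.*

*(a) All-pair divergence-sum clustering is NP-hard.*

*(b) Under ETH, it cannot be solved in time $f(k)\,\ell^{o(k)}$ for any function $f$.*

*(c) Under ETH, it cannot be approximated within $1+\varepsilon$ in time $\ell^{O(1)}(1/\varepsilon)^{o(1)}$.*

**Proof:** In Theorem 4, any clustering within a factor $1+\varepsilon/2$ of the optimum decides the instance, because its cost can be evaluated to the required precision in polynomial time.

Given an instance $x_1,\dots,x_\nu$ of Partition, take $m=\nu$, $B=1$ and the lists $(x_j,-x_j)$. This proves (a). For integers of $O(\nu)$ bits we get $\ell=\nu^{O(1)}$ and $1/\varepsilon=2^{O(\nu)}$, which proves (c).

For (b) we use the usual grouping argument for sum problems (compare [16]). Fix $m$, and split the integers into $m$ groups of size $\lceil\nu/m\rceil$, padding with zeros. Let list $j$ consist of all signed sums of group $j$, so that $B+1=2^{\lceil\nu/m\rceil}$. The length and the construction time of the clustering instance are $2^{O(\nu/m)}\nu^{O(1)}$, and $k=5m+1$. An algorithm as in (b) would solve Partition in time $O(2^{\delta\nu})$, with $\delta\to0$ as $m\to\infty$. For large $m$ this contradicts ETH. □

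Thus, under ETH, the exponent of the enumeration in Section 3 is optimal up to a constant factor. The polynomial dependence on $1/\varepsilon$ in Theorem 3 is also necessary.

## 6 Concluding Remarks

Theorem 5 extends to feature manifolds of any dimension whose potential is not quadratic and whose map $\theta\mapsto\eta$ is computable on an open set. The third derivative of $\psi$ is then nonzero at some rational point in some rational direction, and the corresponding line in the $\theta$-coordinate is a computable non-normal family.

The exclusion of the normal family is explained by known tools. There the last square in (2) is absent. If the gaps in rule 2 of Section 4 are clustered optimally, the closed clusterings of a given type are the paths of an acyclic graph of polynomial size. Their cost is $W-U^2$ for two additive weights $U$ and $W$. This concave function is minimized at a vertex of the convex hull of the pairs $(U,W)$. By Gusfield's bound on parametric shortest paths (see [6]) there are $n^{O(\log n)}$ such vertices, and shortest-path computations list them. So Theorem 5(a) cannot hold for the normal family unless all of NP has quasi-polynomial algorithms.

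We have not determined the best constant in the exponent $\Theta(k)$. It also remains to decide which two-dimensional families admit an approximation scheme polynomial in both $n$ and $k$.
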